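# The Number of Random Hyperplanes Needed to Separate Classes That Touch

Claude

*Autonomous unpublished manuscript*

Rosenblatt's perceptron embeds its inputs in binary space by random hyperplanes and trains only the output unit. We determine, up to logarithmic factors, how many hyperplanes it needs in the basic case of classes with no gap between them. For $M$ uniformly distributed unit vectors in $R^n$, labeled by a half-space, the necessary and sufficient number is

$$(\sqrt n\,M)^{(2n-4)/(3n-5)},$$

uniformly over $5\le n\le M$. This is $M^{3/5}$ in dimension five and $n^{1/3}M^{2/3}$ in high dimension. The lower bound allows arbitrary output weights and extends to embedding by perpendicular bisectors. In fixed dimension, the same exponent suffices for every smooth class boundary.

## 1 Introduction

Rosenblatt (1958) proposed to make labeled data linearly separable by passing them through $N$ random threshold units. For $M$ randomly labeled points, $N$ must be at least about $M/2$ (Cover, 1965). For practical problems, Gallant and Smith (1987) suggested $M/4$ on empirical grounds. Baram (2001) argued that the structure of the data should govern the answer. He bounded $N$ by the inverse square of a local clustering degree $\epsilon$, which measures a gap between the classes.

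Later separation theorems, for random rectifier layers, also depend on a gap (Dirksen, Genzel, Jacques, & Stollenwerk, 2022; Ghosal, Mahankali, & Sun, 2022). When the classes touch, however, the gap in the training set closes as $M$ grows. For two complementary half-spaces, $\epsilon$ is of order $1/(\sqrt nM)$, and Baram's estimate becomes $nM^2$.

Other approaches leave this case unresolved as well. Becchetti, Russo, and Skorupinski (2026) show that $O(M/\theta)$ units fit all labelings of points with angular separation $\theta$, but a bound valid for all labelings cannot fall below $M$. Optimal approximation rates for smooth functions by random threshold units (Liu, Mao, & Xu, 2025) reach accuracy $1/M$ only with more than $M$ units. Gerace, Loureiro, Krzakala, Mézard, and Zdeborová (2020) computed the separability threshold for the half-space problem by the replica method, and Montanari, Ruan, Sohn, and Yan (2019) analyzed a gaussian surrogate of random features. Both works take $M$, $N$, and $n$ proportional to one another.

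We find the threshold in all regimes from $n=5$ to $n=M$. To our knowledge, no sublinear upper bound was known for touching classes in fixed dimension. The upper bound combines approximation along the class boundary with memorization of the points nearest to it. The lower bound shows that, for every choice of output weights, a smaller network fluctuates more along the boundary than across a thin strip around it.

## 2 Regular Class Boundaries

Inputs are unit vectors $u\in R^n$, with $n\ge5$. Throughout,

$$m=n-2,\qquad \beta=\frac{m+1}{2m},\qquad \alpha=\frac1{1+\beta}=\frac{2n-4}{3n-5}. \tag{2.1}$$

Since $m\ge3$, we have $1/2<\beta\le2/3$ and $\beta\ge2/m$. The letters $c,C$ denote positive absolute constants.

Let $\gamma$ be the standard gaussian measure on $R^n$, and put $h_u(v)=\operatorname{sgn}\langle v,u\rangle$, with $\operatorname{sgn}0=1$. The embedding weights $v_1,\dots,v_N$ are drawn from $\gamma$, independently of each other and of the data. The *internal representation* of $u$ is $(h_u(v_j))_{j\le N}$. A training set with labels $y(u)=\pm1$ is *separable* if some function

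$$f(u)=w_0+\sum_{j=1}^N w_jh_u(v_j) \tag{2.2}$$

satisfies $y(u)f(u)>0$ at every training point. Hyperplanes with offsets are obtained from homogeneous coordinates (see section 5.2).

The training set consists of $M$ independent, identically distributed inputs, labeled by $y(u)=\operatorname{sgn}g(u)$. Let $\Gamma=\{g=0\}$ be the class boundary. Let $\pi(u)$ be a nearest point of $\Gamma$, and $d(u)$ the angle between $u$ and $\pi(u)$. We write $\rho(z,z')$ for the sine of the angle between $z$ and $z'$, which is a metric on lines through the origin.

The problem is *regular with parameters $L,B$* if there is a probability measure $\nu$ on $\Gamma$ such that the following hold.

**R1.** $g(u)=\int a\,h_u\,d\gamma$ for some $a$ with $\|a\|_{L^4(\gamma)}\le L$, and $|g(u)|\ge d(u)/L$.

**R2.** $\Pr\{d(u)\le\eta,\ \pi(u)\in A\}\le B\eta\,\nu(A)$ for all Borel $A$ and $0<\eta\le1/L$.

**R3.** $\nu\{z':\rho(z,z')\le r\}\le(Lr)^m$ for all $z\in\Gamma$ and $r>0$.

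**R4.** Every point of $\Gamma$ is within angle $1/M$ of a point of a set $\Gamma'$ on which any $\ell\ge1$ units produce at most $(L\ell)^m$ internal representations.

We use three elementary estimates. If $z$ is uniform on the sphere $S^m\subset R^{n-1}$, $e,e'\in S^m$, and $r\le1$, then

$$r^m/m\le\Pr\{\rho(z,e)\le r\}\le r^m, \tag{2.3}$$

$$\Pr\{|\langle e,z\rangle|\le b\}\le\sqrt n\,b,\qquad \Pr\{|\langle e,z\rangle|\le b,\ |\langle e',z\rangle|\le b'\}\le\frac{n\,bb'}{\rho(e,e')}. \tag{2.4}$$

The first follows because $\rho^2$ has the $\mathrm{Beta}(m/2,1/2)$ law. The others follow because the one- and two-dimensional projections of $z$ have densities at most $\sqrt{m/2\pi}$ and $(m-1)/2\pi$.

**Example 1.** In the *half-space problem*, $u$ is uniform on $S^{n-1}$ and $g(u)=u_n$. (Gaussian inputs are equivalent, since only directions matter.) This problem is regular with $B=\sqrt n$ and any $L\ge C$.

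Indeed, R1 holds with $a(v)$ equal to $\sqrt{\pi/2}$ times the last coordinate of $v$. The point $\pi(u)$ is uniform on $\Gamma=S^m$ and independent of $d(u)$, and $\Pr\{d(u)\le\eta\}\le\sqrt n\,\eta$. This and equation 2.3 give R2 and R3. Finally, $\ell$ central hyperplanes cut $S^m$ into at most $2(m+1)\ell^m$ faces, which gives R4 with $\Gamma'=\Gamma$.

## 3 Linear Separability of the Internal Representations

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider the half-space problem with $M\ge C$ and $5\le n\le M$, and put $N^*=(\sqrt nM)^\alpha$.*

*(a) If $N\ge N^*\ln^CM$, the training set is separable with probability at least $1-C/\ln M$.*

*(b) If $1\le N\le N^*/\ln^CM$, it is separable with probability at most $C/\ln M$.*

By example 1, part (a) is a special case of the next result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $M\ge C$, the problem is regular with parameters $L\ge\ln M$ and $1\le B\le\sqrt M$, and*

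$$N\ge L^C(BM)^\alpha, \tag{3.1}$$

*then the training set is separable with probability at least $1-C/L$.*

Both theorems are proved in the appendix. Section 5.1 verifies regularity for smooth boundaries, which gives the following.

**Corollary 1.** *Fix $n\ge5$, a bounded input density, and an odd $C^\infty$ function $g$ on $S^{n-1}$ whose gradient does not vanish on $\Gamma$. Then $N=M^{\alpha+o(1)}$ units make the training set separable with probability tending to one. If $g$ is real analytic, $M^\alpha\ln^CM$ units suffice. By theorem 1b, the exponent $\alpha$ cannot be lowered for this class of problems.*

Oddness reflects only the absence of offsets in the units. Section 5.2 removes it.

These networks also generalize. Given the embedding, the output unit has VC-dimension at most $N+1$. Hence, with probability at least $1-1/M$, every separating output unit has error probability at most $CN\ln M/M$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). In corollary 1 this is $M^{-(n-1)/(3n-5)+o(1)}$. Baram's generalization theorem assumes a clustering degree bounded away from zero, and no such assumption is needed here.

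## 4 Consequences for Random Embedding Machines

**4.1 The Size of the Embedding Set.** The exponent increases with the dimension but stays below $2/3$:

| $n$ | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $\alpha$ | $3/5$ | $8/13$ | $16/25$ | $2/3$ |

For $n\ge\ln M$, $N^*$ is within a constant factor of $M(n/M)^{1/3}$. A linear rule such as $M/4$ therefore has the right order for the half-space problem only when $n$ is within logarithmic factors of $M$.

The following informal count explains the exponent. Along the boundary, $N$ units can approximate $g$ to accuracy $N^{-\beta}$. This leaves about $\sqrt nMN^{-\beta}$ training points undecided, and each costs about one more unit. The two costs balance when $N^{1+\beta}=\sqrt nM$.

**4.2 Embedding by Bisectors.** Baram's machines use the perpendicular bisectors of oppositely labeled points. With a single internal layer, this use of the labels does not lower the exponent.

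**Corollary 2.** *Suppose that the unit normals of the hyperplanes are drawn, independently of each other and of the training set, from a density at most $A$ times the uniform one. Then theorem 1b holds with $N^*/A$ in place of $N^*$ and a larger $C$.*

Rejection sampling extracts $N$ such normals from at most $AN\ln M$ gaussian ones with probability at least $1-1/\ln M$. Adding units cannot destroy separability, so the corollary follows.

The bisector of unit vectors $u,u'$ passes through the origin with normal $u-u'$. For independent uniform $u,u'$, this direction is uniform. Conditioning on $y(u)=1$ and $y(u')=-1$ therefore gives $A=4$ in every dimension. If instead $u$ is a fixed clustering point, then $u'=u-2\langle e,u\rangle e$ is a Lipschitz function of the unit normal $e$, so $A$ is bounded in terms of $n$.

## 5 Examples

**5.1 Smooth Boundaries.** Assume the hypotheses of corollary 1. Constants in this subsection may depend on the problem.

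The hemispherical transform is a bijection on odd $C^\infty$ functions on the sphere (Rubin, 1999), so $g$ has the representation in R1 with $a$ bounded. The lower bound on $|g|$ follows from compactness. A tubular neighborhood gives R2 and R3, with $\nu$ the normalized surface measure and $B$ constant.

For R4, take a polynomial $P$ of degree $D\ge2$ with $|P-g|\le M^{-2}$ on the sphere. Standard polynomial approximation allows $D=M^{o(1)}$, and $D=O(\ln M)$ if $g$ is analytic. Let $\Gamma'$ be the zero set of $P$ on the sphere. It has dimension at most $m$. For large $M$, $P$ changes sign within angle $1/M$ of each point of $\Gamma$.

On a variety of dimension at most $m$ in $R^n$, defined in degree at most $D$, any $\ell$ linear forms realize at most

$$\sum_{j\le m}\binom\ell j4^jD(2D-1)^{n-1}$$

sign conditions (Basu, Pollack, & Roy, 2005). Thus theorem 2 applies with $L=\ln M+O(D^2)$, proving corollary 1.

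**5.2 Clusters with Closed Boundaries.** Let inputs $x\in R^{n-1}$ have a bounded, compactly supported density. Let one class consist of finitely many bounded clusters with disjoint smooth boundaries, and let the other fill the space around them. The labels are then the signs of a smooth function $g_0$ that has zero as a regular value and equals 1 outside a ball.

Map $x$ to the unit vector along $(x,1)$. The function $g(u)=u_ng_0(u_1/u_n,\dots,u_{n-1}/u_n)$ equals $u_n$ near the equator and satisfies the hypotheses of corollary 1. So $M^{\alpha+o(1)}$ hyperplanes with gaussian weights and offsets make such data separable, using one internal layer.

## 6 Conclusion

For the half-space problem, the complexity of random embedding is $(\sqrt nM)^{(2n-4)/(3n-5)}$ up to logarithms. In fixed dimension, no smooth boundary requires a larger exponent. We prove the lower bound only for the flat boundary, and leave open whether each curved boundary obeys it too. Dimensions $n\le4$ are not covered, and the logarithmic factors have not been optimized.

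## Appendix

Throughout, $M$, and hence $L\ge\ln M$, exceeds a large absolute constant. An event is *likely* if it has probability at least $1-C/L$.

### A.1 Proof of Theorem 1

It remains to prove part (b). Put $L=\ln M$ and assume $N\le N^*/L^{20}$. Note that $N^*\le M$. Define

$$s=N^{-1/m},\qquad \eta=N^{-\beta}/L^4,$$

so that $\eta^2=s/(NL^8)$ and $\eta\le s^2/L^4$.

Write $u$ as a positive multiple of $(z,t)$ and $v_j$ as a positive multiple of $(e_j,\tau_j)$, where $z,e_j\in S^m$ and $t,\tau_j\in R$. All these variables are independent, and $z,e_j$ are uniform. The *strip* is the set $|t|\le\eta$. Let $\|\cdot\|$ be the $L^2$ norm for the input law conditioned on the strip. For $f$ as in equation 2.2, put

$$f_0(z)=w_0+\sum_jw_j\operatorname{sgn}\langle e_j,z\rangle.$$

Let $\rho_{jl}=\rho(e_j,e_l)$, $r_j=\min(s,\min_{l\ne j}\rho_{jl})$, and $\|w\|_r^2=\sum_{j\ge1}w_j^2r_j$. The events in steps 1 through 4 depend only on the embedding, and their consequences hold for all weights at once.

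**Step 1: Spacing.** It is likely that, for all $j$,

$$r_j\ge s^2/L,\qquad \sqrt n\,\eta|\tau_j|\le r_j/L^2. \tag{A.1}$$

Equation 2.3 gives $\Pr\{r_j\le r\}\le Nr^m$ for all $r>0$. So the first bound fails for some $j$ with probability at most $L^{-m}$.

For the second, write $\sqrt n\,\tau_j=\xi_j/U_j$, where $\xi_j$ is the last coordinate of $v_j$ and $\sqrt n\,U_j$ is the norm of the others. Bounding the gaussian density by its maximum gives $\Pr\{U_j\le x\}\le(2x)^{m+1}$, and hence $\mathbb EU_j^{-m}\le4^m$. Since $U_j$ is independent of $r_j$, the probability that some $U_jr_j\le s^2/L$ is at most $(4/L)^m$. It is also likely that all $|\xi_j|\le L$. These bounds and $\eta\le s^2/L^4$ prove the claim.

**Step 2: The network fluctuates along the boundary.** We claim that equation A.1 implies

$$\|w\|_r^2\le CL\|f_0\|^2. \tag{A.2}$$

We adapt to individual spacings the diagonal dominance argument of Panigrahi, Shetty, and Goyal (2020), in the form given by Becchetti et al. (2026).

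The constant is orthogonal to the sign functions, whose correlations are $(2/\pi)\arcsin\langle e_j,e_l\rangle$. Expanding the arcsine,

$$\|f_0\|^2\ge\sum_{k\text{ odd}}c_kQ_k,\qquad Q_k=\sum_{j,l\ge1}w_jw_l\langle e_j,e_l\rangle^k,$$

where $c_k\ge ck^{-3/2}$ and $\sum c_k=1$. Let $J_k=\{j:kr_j^2\ge L^2\}$. The block of $Q_k$ with both indices outside $J_k$ is positive semidefinite. Every off-diagonal entry with an index in $J_k$ has modulus at most $e^{-L^2/2}$. Thus

$$Q_k\ge\sum_{j\in J_k}w_j^2-Ne^{-L^2/2}\sum_{j\ge1}w_j^2.$$

After summing against $c_k$, the first term is at least $c\|w\|_r^2/L$. The subtracted term is at most $LN^2e^{-L^2/2}\|w\|_r^2$, which is negligible because $N\le e^L$. This proves equation A.2.

**Step 3: It changes little across the strip.** On the strip,

$$|f-f_0|\le D(z):=2\sum_j|w_j|\,\mathbf 1\{|\langle e_j,z\rangle|\le\eta|\tau_j|\}.$$

Expand $\|D\|^2$ using equation 2.4. Apply equation A.1 to the diagonal terms and Cauchy–Schwarz to the rest. This gives

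$$\|D\|^2\le4\|w\|_r^2\,(L^{-2}+\eta^2\sqrt W),\qquad W=\sum_{j\ne l}\frac{n^2\tau_j^2\tau_l^2}{\rho_{jl}^2r_jr_l}.$$

To bound $W$, note that $\mathbb E\,n\tau_j^2=n/(n-3)\le3$ and $2/(r_jr_l)\le r_j^{-2}+r_l^{-2}$. Let $r_{j,l}$ be $r_j$ computed without $e_l$, so that $r_j^{-2}\le r_{j,l}^{-2}+\rho_{jl}^{-2}$. Given $e_j$, the variables $r_{j,l}$ and $\rho_{jl}$ are independent. Equation 2.3 and $m\ge3$ give, conditionally on $e_j$,

$$\mathbb Er_{j,l}^{-2}\le3/s^2,\qquad \mathbb E\rho_{jl}^{-2}\le3,\qquad \mathbb E\big[\rho_{jl}^{-4}\mathbf 1\{\rho_{jl}\ge s^2/L\}\big]\le4L/s^2.$$

Hence $\mathbb E[W\mathbf 1\{\min_jr_j\ge s^2/L\}]\le CLN^2/s^2$, and it is likely that $W\le L^3N^2/s^2$. Equation A.2 then yields $\|D\|^2\le C\|f_0\|^2/L$.

Write $F_-=\max(-F,0)$. On the strip, $y$ is a fair sign independent of $z$, so $\|(yf_0)_-\|^2=\|f_0\|^2/2$. By the triangle inequality,

$$\|f_0\|\le2\|f\|,\qquad \|(yf)_-\|^2\ge\tfrac13\|f\|^2. \tag{A.3}$$

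**Step 4: It has no narrow peaks.** It is likely that

$$f(u)^2\le\Lambda\|f\|^2\ \text{ on the strip},\qquad \Lambda=L^5N. \tag{A.4}$$

If $n>L$, then $s\ge c$, so $\sum_j1/r_j\le CLN$. Now $|f(u)|\le\|f_0\|+2\sum_{j\ge1}|w_j|$, and the claim follows from Cauchy–Schwarz and equations A.2 and A.3.

Suppose $n\le L$. Let $J(z)=\{j:|\langle e_j,z\rangle|\le s\}$ and $T(z)=\sum_{j\in J(z)}1/r_j$. The cap of angular radius $\arcsin s$ about $z$ has measure at least $1/(2mN)$, so it contains a point $z'$ with $f_0(z')^2\le2mN\|f_0\|^2$. By equation A.1, units outside $J(z)$ take the same value at $u$ and at $(z',0)$. Therefore

$$|f(u)|\le\sqrt{2mN}\,\|f_0\|+2\|w\|_r\sqrt{T(z)},$$

and it suffices to prove $\sup_zT(z)\le CL^3N$.

Take an $s$-net of $S^m$ of size at most $(3/s)^{m+1}\le e^{3L}$. Fix a net point $z_0$, and let $I=\{j:|\langle e_j,z_0\rangle|\le4s\}$. We use the bound $\Pr\{X\ge x\}\le2^{-x}$, valid for binomial $X$ and $x\ge6\mathbb EX$. Since $Ns\ge1$, it gives $|I|\le N_0:=L^2Ns$ except with probability $2^{-L^2}$.

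If $|z-z_0|\le s$, then $J(z)\subset I$. Moreover, for $i\ge1$, each $j\in J(z)$ with $r_j\le2^{-i}s$ has a partner $l\in I\setminus\{j\}$ with $\rho_{jl}\le2^{-i}s$.

Expose $e_1,e_2,\dots$ in order. The conditional probability that $e_j$ is this close to one of the first $N_0$ earlier members of $I$ is at most $N_02^{-im}/N$. The number of such $j$ is thus dominated by a binomial variable, and is at most $6N_02^{-im}+L^2$ except with probability $2^{-L^2}$. Exposing in reverse order handles partners $l>j$.

Take a union bound over the net and over the $O(L)$ scales with $2^{-i}s\ge s^2/L$. Summing over these scales, we obtain for all $z$

$$T(z)\le\frac{2N_0}s+\sum_i(12N_02^{-im}+2L^2)\frac{2^{i+1}}s\le C\Big(\frac{N_0}s+\frac{L^3}{s^2}\Big)\le CL^3N.$$

**Step 5: The training set detects the errors.** The variable $t$ is a standard gaussian divided by an independent $\chi_{n-1}$ variable, so the strip has probability at least $c\min(1,\eta\sqrt n)$. Both $M$ and $M\eta\sqrt n$ are at least $L^{16}N$. It is therefore likely that the strip contains $K\ge L^{15}N$ training points. Condition on $K$ and on the embedding. These points $u^{(1)},\dots,u^{(K)}$ are then independent draws from the strip.

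Let $\mathcal B=\{yf:\|f\|\le1\}$, a Euclidean ball of dimension at most $N+1$, and put

$$Z=\sup_{F\in\mathcal B}\Big|\frac1K\sum_iF_-(u^{(i)})^2-\|F_-\|^2\Big|.$$

We bound $Z$ by the method of Rudelson and Vershynin (2008). The standard inequalities used here are in Ledoux and Talagrand (1991).

Since $F^2=F_-^2+(-F)_-^2$, we have $\sum_iF(u^{(i)})^2\le K(1+2Z)$ on $\mathcal B$. Put $\|F\|_X=\max_i|F(u^{(i)})|$. For $F,F'\in\mathcal B$, the vectors of sampled values of $F_-^2$ and $(F'_-)^2$ are then within Euclidean distance $2\sqrt{K(1+2Z)}\,\|F-F'\|_X$.

By equation A.4 and the dual Sudakov inequality, the logarithm of the $\varepsilon$-covering number of $\mathcal B$ in $\|\cdot\|_X$ is at most $C\Lambda L/\varepsilon^2$. By volume, it is also at most $(N+1)\ln(3\sqrt\Lambda/\varepsilon)$ for $\varepsilon\le\sqrt\Lambda$. Splitting the entropy integral at $\sqrt{\Lambda/(N+1)}$ bounds it by $CL^{3/2}\sqrt\Lambda$. Symmetrization and Dudley's inequality give

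$$\mathbb EZ\le CL^{3/2}\sqrt{\Lambda/K}\,\sqrt{1+2\mathbb EZ},$$

so $\mathbb EZ\le1/L$.

A separating $f$ has $\|f\|>0$ by equation A.4, and can be scaled to $\|f\|=1$. Then $(yf)_-$ vanishes on the sample, and equation A.3 forces $Z\ge1/3$. This has probability at most $3/L$. ∎

### A.2 Proof of Theorem 2

The first lemma is a form of the leverage reweighting theorem of Cohen, Lee, Musco, Musco, Peng, and Sidford (2015).

**Lemma 1.** *Let $\mu$ be a measure of mass $p>0$. Let $S$ be a space of dimension at most $k$, consisting of functions constant on the atoms of a finite partition. Put $\kappa=2k/p$. There is a function $0\le\omega\le1$, constant on atoms, such that $\int\omega\,d\mu\ge p/2$ and*

$$\omega(v)F(v)^2\le\kappa\int F^2\omega\,d\mu\quad\text{for all $v$ and all }F\in S. \tag{A.5}$$

*Proof.* If $S=\{0\}$, take $\omega=1$. Otherwise let $\phi$ be a vector of basis functions, and for $\varepsilon>0$ put $G_\omega=\varepsilon I+\int\phi\phi^T\omega\,d\mu$. The functions $\omega$ satisfying $\omega\,\phi^TG_\omega^{-1}\phi\le\kappa$ on every atom form a nonempty compact set. Choose one that maximizes the sum of its values on the atoms.

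Raising $\omega$ on one atom only relaxes the constraints on the others, so equality holds wherever $\omega<1$. Hence

$$\kappa\,\mu\{\omega<1\}\le\operatorname{tr}\big(G_\omega^{-1}(G_\omega-\varepsilon I)\big)\le k,$$

and $\int\omega\,d\mu\ge p/2$. Cauchy–Schwarz gives $\omega\langle x,\phi\rangle^2\le\kappa\,x^TG_\omega x$ for all $x$. Let $\varepsilon\to0$ along a subsequence on which $\omega$ converges. ∎

The rate $q^{-\beta}$ in the next lemma is that of Matoušek, Welzl, and Wernisch (1993) for specially selected points. Here the points are random and only their weights are chosen. Bach (2017) gives related quadrature bounds for points sampled according to leverage. Lemma 1 lets us keep the gaussian law.

**Lemma 2.** *Let $\Gamma'$ be as in R4. Fix at most $M$ inputs $u$, each within angle $d'(u)$ of a point of $\Gamma'$, a function $a\in L^4(\gamma)$, and an integer $1\le q\le e^{2L}$. If $N\ge L^4q$, it is likely that some $f$ of the form 2.2 satisfies, at all these inputs,*

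$$\Big|f(u)-\int ah_u\,d\gamma\Big|\le L^9\|a\|_4\,\mathcal E(u),\qquad \mathcal E(u)=q^{-\beta}+d'(u)^{1/4}q^{-1/2}.$$

*Proof.* First consider a function $0\le\lambda\le1$ with $p=\int\lambda\,d\gamma\ge1/q$, and put $\mu=\lambda\gamma$. We approximate the integral of $h_u$ against a part of $\mu$ that carries at least half its mass.

**Step 1: A space adapted to the boundary.** Put $k=qp/L^5$ and $\ell=\lfloor k^{1/m}/L\rfloor$. If $\ell=0$, let $S=\{0\}$.

Otherwise $L^m\le q$, so $n\le L$. The sets $\{v:h_z(v)\ne h_{z'}(v)\}$ form a class of VC-dimension $O(n)$. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989), there are $\ell$ units such that any $z,z'$ with the same representation under them satisfy

$$\mu\{h_z\ne h_{z'}\}\le Cpn\ln(2\ell)/\ell\le CpL^2/\ell.$$

Choose one $z\in\Gamma'$ for each representation occurring on $\Gamma'$, and let $S$ be the span of these $h_z$. By R4, $\dim S\le k$. By Sauer's lemma, these functions generate at most $(q+1)^n\le e^{3L^2}$ atoms.

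In both cases $\ell+1\ge(qp)^{1/m}/L^3$. Also, $\gamma\{h_u\ne h_z\}$ is at most the angle between $u$ and $z$. So each $h_u$ differs from a member of $S$ by a function $D_u$ with $|D_u|\le2$ and

$$\int D_u^2\,d\mu\le\sigma_u^2:=C\big(L^5p(qp)^{-1/m}+\min(p,d'(u))\big).$$

**Step 2: Successive corrections.** Apply lemma 1, with $\kappa=2q/L^5$, and put $Q=\omega\lambda$. Work on $\{\omega>0\}$. Let $\Pi$ be the orthogonal projection onto $S$ in $L^2(Q\gamma)$, and $H$ its kernel. Equation A.5 gives $\omega(v)H(v,v)\le\kappa$.

Take $T=\lceil3L\rceil$ fresh batches of $q$ units, indexed by $b=0,\dots,T-1$. Starting from $a_0=1$, define

$$\Delta_b(F)=\int a_bFQ\,d\gamma-\frac1q\sum_{j\in\text{batch }b}(a_bFQ)(v_j),\qquad a_{b+1}(v)=\Delta_b(H(v,\cdot)).$$

Give unit $j$ of batch $b$ the output weight $(a_bQ)(v_j)/q$, and call the resulting function $f$. Since $\int a_{b+1}FQ\,d\gamma=\Delta_b(\Pi F)$, summing over batches gives

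$$\int h_uQ\,d\gamma-f(u)=\sum_{b<T}\Delta_b(R_u)+\int a_Th_uQ\,d\gamma, \tag{A.6}$$

where $R_u=h_u-\Pi h_u=D_u-\Pi D_u$.

Let $A_b=\sup\sqrt\omega\,|a_b|$, and condition on the batches before $b$. For fixed $v$, the quantity $\sqrt{\omega(v)}\,a_{b+1}(v)$ is the centered average of $q$ independent terms, each bounded by $A_b\kappa$ and with second moment at most $A_b^2\kappa$. Bernstein's inequality and a union bound over atoms give $A_{b+1}\le A_b/2$, except with probability $2e^{3L^2-cL^5}$. Thus we may assume $A_b\le2^{-b}$ for $b\le T$. The last term in equation A.6 is then at most $2^{-T}\le1/q$ in modulus.

When $A_b\le1$, the terms $a_bR_uQ$ have second moment at most $\sigma_u^2$. By equation A.5, they are bounded by $2+\sqrt\kappa\,\sigma_u$. Bernstein's inequality gives

$$|\Delta_b(R_u)|\le C\big(L\sigma_u/\sqrt q+L^2/q\big),$$

except with probability $2e^{-L^2}$. Take a union bound over $b$ and $u$. Using $p^{1/2-1/(2m)}\le p^{1/4}$, $\min(p,d')\le\sqrt{pd'}$, and $1/q\le p^{1/4}q^{-\beta}$, we obtain, except with probability $e^{-L}$,

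$$\Big|f(u)-\int h_u\,\omega\lambda\,d\gamma\Big|\le L^6p^{1/4}\mathcal E(u)\quad\text{at all the inputs}. \tag{A.7}$$

**Step 3: General $a$.** Normalize so that $\|a\|_4=1$. The part of $a$ where $|a|>q$ contributes at most $q^{-3}$. Split the rest by sign and by the levels $|a|\le1$ and $2^{i-1}<|a|\le2^i$. This produces $O(L)$ terms $\pm2^i\lambda$ with $0\le\lambda\le1$. By Markov's inequality, their masses satisfy $2^ip^{1/4}\le2$.

For each term, apply equation A.7 to $\lambda$, then to $(1-\omega)\lambda$, and so on, always with fresh units. After $O(L)$ rounds the remaining mass $p$ is below $1/q$, and it contributes at most $2^ip\le2q^{-3/4}$. Altogether there are $O(L^2)$ rounds. They use at most $L^4q$ units, and their errors sum to at most $L^9\mathcal E(u)$. ∎

The last lemma provides the functions that memorize individual points.

**Lemma 3.** *For a unit vector $z$ and $0<s\le1/2$, put*

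$$a_{z,s}(v)=\frac Ls\sin\Big(\frac{Lx}s\Big)\exp\Big(\frac{x^2}2-\frac{x^2}{2s^2}\Big),\qquad x=\langle v,z\rangle,$$

*and $\psi_{z,s}(u)=\int a_{z,s}h_u\,d\gamma$. Then:*

1. *$|\psi_{z,s}|\le L$ everywhere, and $|\psi_{z,s}(u)|\le Le^{-L^2/4}$ if $\rho(u,z)\ge s$.*
2. *$\psi_{z,s}(u)\ge1/6$ if the angle between $u$ and $z$ is at most $s/L$.*
3. *$\int a_{z,s}^4\,d\gamma\le L^4/s^3$ and $\int a_{z,s}^2a_{z',s'}^2\,d\gamma\le L^4/(ss'\rho(z,z'))$.*

*Proof.* Let $\theta$ be the angle between $u$ and $z$. The exponential factor changes the variance of $x$ to $s^2$. So, for independent standard gaussians $\zeta,\xi$,

$$\psi_{z,s}(u)=L\,\mathbb E\big[\sin(L\zeta)\operatorname{sgn}(s\zeta\cos\theta+\xi\sin\theta)\big]=Le^{-L^2(1-\chi^2)/2}\,\mathbb E\sin(L\chi|\xi|).$$

Here $\chi=s\cos\theta/\sqrt{s^2\cos^2\theta+\sin^2\theta}$ is the correlation between $\zeta$ and the argument of the sign. If $\sin\theta\ge s$, then $1-\chi^2\ge1/2$. This proves part 1.

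If $\theta\le s/L$, then $1-\chi^2\le L^{-2}$ and $1\le L\chi\le L$. For $b\ge1$,

$$\mathbb E\sin(b|\xi|)=\sqrt{2/\pi}\int_0^be^{(x^2-b^2)/2}\,dx\ge\frac{\sqrt{2/\pi}}{eb},$$

by restricting the integral to $[b-1/b,b]$. Part 2 follows, since $\sqrt{2/\pi}\,e^{-3/2}>1/6$.

For part 3, use $a_{z,s}^2\le(L/s)^2e^{-x^2/(2s^2)}$. The density of $\langle v,z\rangle$ is at most $1/\sqrt{2\pi}$, and the joint density of $\langle v,z\rangle$ and $\langle v,z'\rangle$ is at most $1/(2\pi\rho(z,z'))$. ∎

We now prove the theorem. Put

$$K=\lceil(BM)^\alpha\rceil\le M,\qquad \delta=K^{-\beta},\qquad \eta=\delta/L^4,$$

so that $BM\delta\le K$. Call a training point *near* if $d(u)\le\eta$.

**Step 1: The near points.** By R2, the law of $(\pi(u),y(u))$, restricted to the event that $u$ is near, is at most $2B\eta$ times the product of $\nu$ and a fair sign. Mark each near point with this pair. Mark other points at random with auxiliary pairs, so as to make up the difference between the two measures. Then each point is marked independently with probability $2B\eta$, and its mark has the product law.

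The expected number of marks is at most $2K/L^4$. Append independent pairs to the list of marks and keep the first $K$. This gives independent pairs $(z_i,y_i)$, $i\le K$, with the product law, and it is likely that they include the pairs of all near points.

Let $\rho_{il}=\rho(z_i,z_l)$ and $s_i=\frac12\min_{l\ne i}\rho_{il}$. By R3, $\Pr\{2s_i\le r\}\le K(Lr)^m$. Since $m\ge3$, we get $\mathbb Es_i^{-2}\le12L^2K^{2/m}$, and similarly $\mathbb E\rho_{il}^{-2}\le3L^2$. It is therefore likely that

$$\min_is_i\ge\frac{K^{-2/m}}{2L^2},\qquad X:=\sum_is_i^{-2}\le L^3K^{1+2/m},\qquad Y:=\sum_{i\ne l}\rho_{il}^{-2}\le L^3K^2.$$

Because $\beta\ge2/m$, the first bound implies $\eta\le s_i/L$ for all $i$.

**Step 2: A corrected target.** Write $a_i,\psi_i$ for the functions of lemma 3 with parameters $z_i,s_i$. The signs $y_i$ are independent of the $z_i$. Averaging over the signs, and using part 3 of the lemma and Cauchy–Schwarz,

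$$\mathbb E_y\Big\|\sum_iy_ia_i\Big\|_4^4\le3\sum_{i,l}\int a_i^2a_l^2\,d\gamma\le3L^4\big(X^{3/2}+X\sqrt Y\big)\le L^9K^{4\beta}.$$

So it is likely that $\|\sum_iy_ia_i\|_4\le L^3/\delta$. Define

$$G=g+\frac\eta{L^3}\sum_iy_i\psi_i.$$

By R1, $G(u)=\int\tilde a\,h_u\,d\gamma$ with $\|\tilde a\|_4\le2L$.

The open $\rho$-balls of radius $s_i$ about the $z_i$ are disjoint, so part 1 of the lemma gives $\sum_i|\psi_i|\le2L$. At a training point that is not near,

$$y(u)G(u)\ge\frac{d(u)}L-\frac{2\eta}{L^2}\ge\frac{d(u)}{2L}.$$

At a near point, $y(u)g(u)\ge0$, and the point's own term satisfies $y(u)y_i\psi_i(u)\ge1/6$. The other terms of the sum total at most $KLe^{-L^2/4}$ in modulus. Hence $y(u)G(u)\ge\eta/(7L^3)$. In both cases,

$$y(u)G(u)\ge\bar d(u)/L^8,\qquad \bar d(u)=\max(d(u),\delta). \tag{A.8}$$

**Step 3: Approximation.** Condition on the data and on the pairs $(z_i,y_i)$, all of which are independent of the embedding. Apply lemma 2 to $\tilde a$, with $q=\lceil L^{40}K\rceil\le e^{2L}$ and $d'(u)=d(u)+1/M\le2\bar d(u)$. Since $1/2<\beta\le2/3$,

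$$q^{-\beta}\le\delta L^{-20},\qquad q^{-1/2}\le\delta^{3/4}L^{-20}.$$

It is therefore likely that some $f$ satisfies $|f(u)-G(u)|\le6\bar d(u)/L^{10}$ at every training point. By equation A.8, this $f$ separates the training set. The construction uses at most $L^4q\le L^{45}(BM)^\alpha$ units. ∎
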